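# Sharp Convergence Rates for the Time-domain Decomposition of Distributed Parabolic Control Problems with Scalar Robin Conditions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The optimality system of a time-dependent control problem couples all instants of the time horizon, which makes it natural to cut the horizon into pieces and treat them in parallel. In this paper, we determine how fast such a decomposition can converge in the worst case. The state obeys the semi-discretized equation

$$\partial_t\mathbf y+A\mathbf y=B\mathbf u+\mathbf f\quad\text{on }(0,T),\qquad \mathbf y(0)=\mathbf y_0,\tag{1}$$

and the unconstrained control $\mathbf u$ is to minimize

$$\frac12\int_0^T\|\mathbf u\|^2dt+\frac{\alpha_1}2\int_0^T\|C\mathbf y-\hat{\mathbf y}\|^2dt+\frac{\alpha_2}2\|D\mathbf y(T)-\hat{\mathbf y}_T\|^2,\tag{2}$$

where $\alpha_1>0$ and $\alpha_2\ge0$. We assume that $A$ is *accretive*, i.e., that $H=\frac12(A+A^\top)$ is positive semi-definite. The matrix $A$ may be non-symmetric, and it may be a bounded measurable function of $t$. The optimal control is $\mathbf u=B^\top\boldsymbol\lambda$, where

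$$\begin{aligned}\partial_t\mathbf y+A\mathbf y&=BB^\top\boldsymbol\lambda+\mathbf f,&\mathbf y(0)&=\mathbf y_0,\\ \partial_t\boldsymbol\lambda-A^\top\boldsymbol\lambda&=\alpha_1C^\top(C\mathbf y-\hat{\mathbf y}),\quad&\boldsymbol\lambda(T)+G\mathbf y(T)&=\alpha_2D^\top\hat{\mathbf y}_T,\end{aligned}\tag{3}$$

and $G=\alpha_2D^\top D$. Time is kept continuous throughout.

Time-parallel solvers for such systems have been built from multiple shooting [5], overlapping Schwarz preconditioners [1] and parareal [3]. Robin coupling of non-overlapping time intervals was used by Lagnese and Leugering [8] for the wave equation. For parabolic problems, Gander and Kwok [2] introduced an optimized Schwarz method (OSM) of this kind and analyzed it for two sub-intervals and symmetric $A$. Later analyses also proceed by diagonalization. Gander and Lu [4] study classical Schwarz variants with relaxation on two sub-intervals. Lu and Vanzan [10] prove weak scalability of the classical method on equal sub-intervals when $A$ is diagonalizable with positive eigenvalues.

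The closest work is that of Kwok [7], who treats accretive matrices by energy estimates in the manner of Lions [9]. His main result [7, Theorem 3] states that for two sub-intervals, $B=C=I$ and $\alpha_2=0$, suitable parameters reduce the error by the factor $3-2\sqrt2$ every two iterations. For many sub-intervals of small length $\ell$ and $\alpha_1=1$, he announces the factor $1-2\ell+O(\ell^{5/3})$, with the proof deferred.

We improve the main result of [7] in two ways, still with $B=C=I$. First, we obtain a contraction factor $\rho_*$ for every partition of $(0,T)$ and every terminal cost. It is the value of an elementary max-min problem involving only the sub-interval lengths and a bound on $\|G\|$. In the setting of [7, Theorem 3], it is always strictly below $3-2\sqrt2$.

Second, we prove that $\rho_*$ is optimal for every partition, in the worst case over accretive matrices of all sizes and terminal costs within that bound. Neither iteration-dependent scalar Robin parameters, nor relaxation, nor Krylov acceleration of the interface iteration can lower it. This holds without further conditions when $A$ may depend on time. It also holds within the class of constant matrices, for methods whose coefficients and local solution operators are uniformly bounded.

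These results form Theorem 2. In Section 3, we derive closed formulas and prove a uniform, but not sharp, estimate for localized control and observation under a Poincaré-type condition.

## 2 Optimized Schwarz Methods on Many Time Intervals

Replacing $t$, $A$, $\boldsymbol\lambda$, $\alpha_2$ by $\sqrt{\alpha_1}\,t$, $A/\sqrt{\alpha_1}$, $\boldsymbol\lambda/\sqrt{\alpha_1}$, $\alpha_2/\sqrt{\alpha_1}$ and rescaling $\mathbf f$, we assume from now on that $\alpha_1=1$. The parameters $p,q$ below correspond to $\sqrt{\alpha_1}\,p$ and $q/\sqrt{\alpha_1}$ in the original variables. We fix a number $\gamma\ge\|G\|$.

Let $0=t_0<\dots<t_N=T$ with $N\ge2$, and let $I_j=(t_{j-1},t_j)$ have length $\ell_j$. We use the method of [2, 7], with real parameters $p_j,q_j$ at each interface. For $k=1,2,\dots$:

1. Solve the differential equations (3) in parallel on all $I_j$, subject to
$$(\mathbf y_j^k-q_{j-1}\boldsymbol\lambda_j^k)(t_{j-1})=\mathbf g_{j-1}^{k-1},\qquad(\boldsymbol\lambda_j^k+p_j\mathbf y_j^k)(t_j)=\mathbf h_j^{k-1}.\tag{4}$$
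At $t=0$ and $t=T$, use the conditions in (3) instead.

2. For $1\le j\le N-1$, set
$$\mathbf g_j^k=(\mathbf y_j^k-q_j\boldsymbol\lambda_j^k)(t_j),\qquad\mathbf h_j^k=(\boldsymbol\lambda_{j+1}^k+p_j\mathbf y_{j+1}^k)(t_j).\tag{5}$$

We write $\mathbf x^k=(\mathbf g_j^k,\mathbf h_j^k)_{j=1}^{N-1}$ for the interface vector, and $\mathbf x^*$ for that of the exact solution. The errors solve the *homogeneous* problem, in which $\mathbf f,\hat{\mathbf y},\mathbf y_0,\hat{\mathbf y}_T$ vanish. In the rest of this section, $B=C=I$.

### 2.1 Energy Estimates with Variable Weights

For $r,s\ge0$, let

$$E_{r,s}(\mathbf y,\boldsymbol\lambda)=\frac{\boldsymbol\mu^\top\mathbf z}{1+rs},\qquad\boldsymbol\mu=\boldsymbol\lambda-s\mathbf y,\quad\mathbf z=\mathbf y+r\boldsymbol\lambda.$$

Since $\partial_rE=\|\boldsymbol\mu\|^2/(1+rs)^2$ and $\partial_sE=-\|\mathbf z\|^2/(1+rs)^2$, this quantity is non-decreasing in $r$ and non-increasing in $s$.

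The product $\boldsymbol\mu^\top\mathbf z$ with constant $r,s$ is the energy of [7]. We instead let the weights solve the Riccati equations $r'=r^2-1$ and $s'=1-s^2$. For a solution of the homogeneous differential equations, we then have

$$\boldsymbol\mu'=-s\boldsymbol\mu+A^\top\boldsymbol\lambda+sA\mathbf y,\qquad\mathbf z'=r\mathbf z-A\mathbf y+rA^\top\boldsymbol\lambda,\qquad(1+rs)'=(r-s)(1+rs),$$

and therefore

$$\frac d{dt}E_{r,s}=\frac{2\,(r\boldsymbol\lambda^\top H\boldsymbol\lambda+s\,\mathbf y^\top H\mathbf y)}{1+rs}\ge0.\tag{6}$$

The forward flow of $s$ and the backward flow of $r$ are both given by

$$\psi_\ell(x)=\frac{x+\tanh\ell}{1+x\tanh\ell},$$

which for $\ell>0$ maps $[0,\infty]$ increasingly onto $[\tanh\ell,\coth\ell]$. Put $s_0=\infty$ and $r_N=1/\gamma\in(0,\infty]$. We call numbers $(r_j,s_j,R_j,S_j)_{j=1}^{N-1}$ *admissible* if

$$0\le r_j<R_j\le\psi_{\ell_{j+1}}(r_{j+1}),\qquad0\le s_j<S_j\le\psi_{\ell_j}(s_{j-1}).\tag{7}$$

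For such numbers, we define $E_j^-=E_{r_j,S_j}$, $E_j^+=E_{R_j,s_j}$ and

$$\kappa_j=\left(\frac{(R_j-r_j)(S_j-s_j)}{(1+R_jS_j)(1+r_js_j)}\right)^{1/2},\qquad\rho_j=\frac{1-\kappa_j}{1+\kappa_j}.\tag{8}$$

We now choose the Robin parameters so that they diagonalize $E_j^-$ and $E_j^+$ at the same time. Drop the index $j$, and let $M^\pm$ be the matrices of $E^\pm$ as forms in two scalars $(y,\lambda)$. The matrix of $E_{r,s}$ is

$$\frac1{1+rs}\begin{pmatrix}-s&(1-rs)/2\\(1-rs)/2&r\end{pmatrix},$$

and expanding the determinant gives

$$4(1+Rs)(1+rS)\det(M^+-xM^-)=(R-r)(S-s)(1+x)^2-(1+RS)(1+rs)(1-x)^2.$$

We have $0<\kappa<1$, and the right-hand side vanishes at $x=\rho$ and $x=1/\rho$. Hence $M^a=\rho M^+-M^-$ and $M^b=M^+-\rho M^-$ are singular. Since $r<R$ and $s<S$, we also have

$$M^a_{11}=\frac S{1+rS}-\frac{\rho s}{1+Rs}>0,\qquad M^b_{22}=\frac R{1+Rs}-\frac{\rho r}{1+rS}>0.$$

Both forms are therefore perfect squares. We set

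$$q=-\frac{M^a_{12}}{M^a_{11}},\qquad p=\frac{M^b_{12}}{M^b_{22}},\qquad c^2=\frac{M^a_{11}}{1-\rho^2},\qquad\hat c^2=\frac{M^b_{22}}{1-\rho^2}.\tag{9}$$

In terms of the scaled traces $\mathbf a_j=c_j(\mathbf y-q_j\boldsymbol\lambda)(t_j)$ and $\mathbf b_j=\hat c_j(\boldsymbol\lambda+p_j\mathbf y)(t_j)$, solving for $M^\pm$ yields

$$E_j^-=\rho_j\|\mathbf b_j\|^2-\|\mathbf a_j\|^2,\qquad E_j^+=\|\mathbf b_j\|^2-\rho_j\|\mathbf a_j\|^2.\tag{10}$$

Because $\det M^\pm=-1/4\neq0$, the pair $(\mathbf a_j,\mathbf b_j)$ determines $(\mathbf y,\boldsymbol\lambda)(t_j)$. Scaled traces and energies with index $0$ or $N$ are understood to be zero. We measure interface vectors in the norm

$$\|\mathbf x\|_E^2=\sum_{j=1}^{N-1}\big(c_j^2\|\mathbf g_j\|^2+\hat c_j^2\|\mathbf h_j\|^2\big),$$

whose weights do not depend on $A$.

**Theorem 1.** *Let $B=C=I$, let $A$ be accretive and let $\|G\|\le\gamma$. For any admissible numbers, the method (4)–(5) with parameters (9) is well defined, and*

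$$\|\mathbf x^k-\mathbf x^*\|_E^2\le\rho\,\|\mathbf x^{k-1}-\mathbf x^*\|_E^2,\qquad\rho=\max_j\rho_j<1.$$

Thus two iterations reduce the error by the factor $\rho$, which is the convention of [7].

*Proof.* Consider a homogeneous solution on $I_j$. For $1<j<N$, integrate (6) with $s(t)=\psi_{t-t_{j-1}}(s_{j-1})$ and $r(t)=\psi_{t_j-t}(r_j)$. By (7) and the monotonicity of $E_{r,s}$ in its weights,

$$E_{j-1}^+\big|_{t_{j-1}}\le E_j^-\big|_{t_j}.$$

For $j=1$, start with a finite $s_0$. Then $\mathbf y(0)=0$ gives $E_{r,s}\ge0$ at $t=0$, and letting $s_0\to\infty$ shows that $E_1^-\ge0$. For $j=N$ and any finite $r(T)\le1/\gamma$, the final condition gives

$$(1+rs)E_{r,s}=-\mathbf y^\top(G+sI)(I-rG)\mathbf y\le0\quad\text{at }t=T.$$

Letting $r(T)\to1/\gamma$ shows that $E_{N-1}^+\le0$. By (10), we have in all cases

$$\|\mathbf a_j\|^2+\|\mathbf b_{j-1}\|^2\le\rho\,\big(\|\mathbf a_{j-1}\|^2+\|\mathbf b_j\|^2\big).\tag{11}$$

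The right-hand side contains the data (4), and the left-hand side contains the updates (5). If the data vanish, then $\mathbf y=\boldsymbol\lambda=0$ at an end of $I_j$, and hence on all of $I_j$. The local linear boundary value problems are thus uniquely solvable. Summing (11) over $j$ completes the proof. □

We also need a stability bound that does not involve $\|A\|$.

**Lemma 1.** *Consider the differential equations (3) on $(t',t'')\subset(0,T)$, with $(\mathbf y-q\boldsymbol\lambda)(t')=\mathbf g$ and $(\boldsymbol\lambda+p\mathbf y)(t'')=\mathbf h$. Let $p,q$ be non-negative numbers or symmetric positive semi-definite matrices. Then there is a unique solution, and*

$$\max_t\max\{\|\mathbf y\|,\|\boldsymbol\lambda\|\}\le K\Big(\|\mathbf g\|+\|\mathbf h\|+\int_{t'}^{t''}(\|\mathbf f\|+\|\hat{\mathbf y}\|)\,dt\Big),\tag{12}$$

*where $K$ depends only on $\|p\|,\|q\|,T$. The local problems of Theorem 1 also satisfy (12) with $K$ independent of $A$ and of its size, whatever the signs of their parameters.*

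*Proof.* Let $Y$ be the left-hand side of (12) and $\Sigma$ the expression in parentheses. Integrating $(\mathbf y^\top\boldsymbol\lambda)'=\|\mathbf y\|^2+\|\boldsymbol\lambda\|^2+\mathbf f^\top\boldsymbol\lambda-\hat{\mathbf y}^\top\mathbf y$ gives

$$\int_{t'}^{t''}(\|\mathbf y\|^2+\|\boldsymbol\lambda\|^2)\,dt+(\mathbf y^\top p\,\mathbf y)(t'')+(\boldsymbol\lambda^\top q\boldsymbol\lambda)(t')\le\Sigma Y.$$

Accretivity gives $\|\mathbf y(t)\|\le\|\mathbf g\|+\|q\boldsymbol\lambda(t')\|+\int\|\boldsymbol\lambda+\mathbf f\|$, and likewise for $\boldsymbol\lambda$ backward in time. Hence $Y\le\Sigma+K_0\sqrt{\Sigma Y}$ with $K_0=\sqrt T+\max\{\|p\|,\|q\|\}^{1/2}$. This yields (12) with $K=2+K_0^2$, and so uniqueness and existence.

For a local problem of Theorem 1, subtract the solution obtained when the parameters and data in (4) are set to zero. The difference is a homogeneous solution with Robin data $O(\Sigma)$. By (11), its values at the interfaces are $O(\Sigma)$. The first part, with zero parameters at the interfaces, then bounds it on $I_j$. □

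In particular, the states and adjoint states in Theorem 1 converge uniformly in time, at the same rate as the traces.

### 2.2 Optimal Parameters and Convergence Rates

To obtain the best factor from Theorem 1, we take

$$r_1=s_{N-1}=0,\qquad R_j=\psi_{\ell_{j+1}}(r_{j+1}),\qquad S_j=\psi_{\ell_j}(s_{j-1}).$$

This leaves two unknowns $s_{j-1},r_j$ for each interior sub-interval $I_j$. Define

$$\kappa_*=\max\Big\{\min_{1\le j<N}\kappa_j\;:\;0\le r_j\le R_j,\ 0\le s_j\le S_j\text{ for }1\le j<N\Big\},\qquad\rho_*=\frac{1-\kappa_*}{1+\kappa_*}.\tag{13}$$

The feasible set is compact, and the objective is positive when all unknowns vanish. A maximizer therefore exists and is admissible. We fix one, together with its parameters (9) and its norm $\|\cdot\|_E$.

We compare the resulting method with the following class. At each interface we keep a list of vectors, initially empty. A *sweep* consists of finitely many simultaneous solves of local problems (3)–(4), each of which uses

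- either the given data $\mathbf f,\hat{\mathbf y},\mathbf y_0,\hat{\mathbf y}_T$ or zero data,
- any real Robin parameters for which it is uniquely solvable,
- at each interface, Robin data that are a linear combination of the vectors listed there before the sweep.

The computed interface values of $\mathbf y$ and $\boldsymbol\lambda$ are then added to the lists. A *result of $k$ sweeps* is an interface vector whose entries at each $t_j$ are linear combinations of the vectors then listed at $t_j$. Parameters and coefficients may be chosen with full knowledge of the problem. The class contains the OSM with arbitrary parameter sequences, its relaxed versions, and GMRES for its interface system, all started from zero.

A computation is *$K$-stable* if each of its local problems satisfies (12) for all data, and the absolute values of the coefficients in each linear combination sum to at most $K$.

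**Theorem 2.** *Let $B=C=I$. Fix a partition and $\gamma\ge0$, and let $\rho_*$ be given by (13).*

(a) *For every accretive $A$ and every terminal cost with $\|G\|\le\gamma$, the method (4)–(5) with the above parameters satisfies*
$$\|\mathbf x^k-\mathbf x^*\|_E\le\rho_*^{k/2}\,\|\mathbf x^0-\mathbf x^*\|_E.$$

(b) *For every $k\ge1$ and $\varepsilon>0$, there is a problem with accretive $A(t)$, $G=\gamma I$ and $\mathbf x^*\ne0$ on which every result $\mathbf x$ of $k$ sweeps satisfies*
$$\|\mathbf x-\mathbf x^*\|_E\ge(1-\varepsilon)\,\rho_*^{k/2}\,\|\mathbf x^*\|_E.\tag{14}$$

(c) *For every $k\ge1$, $\varepsilon>0$ and $K>0$, there is a problem with a constant accretive matrix, $G=\gamma I$ and $\mathbf x^*\ne0$ on which (14) holds for every $K$-stable computation of $k$ sweeps.*

Part (a) follows from Theorem 1. Parts (b) and (c) are proved in Section 2.3.

*Remark.* By Lemma 1, part (c) applies to the method in (a), and to any method with prescribed coefficients and prescribed non-negative parameters. The worst-case matrix and its size depend on $k$, so the theorem concerns estimates that are uniform in $A$. It does not restrict coarse corrections, matrix-valued transmission conditions, or methods that exploit more than accretivity.

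### 2.3 Proof of the Lower Bounds

Write $\rho=\rho_*$. We first use the Lagrange multipliers of (13) to construct local solutions that nearly attain (11), with outgoing traces orthogonal to the incoming ones.

**Lemma 2.** *There are numbers $w_j\ge0$ with $w_0=w_N=0$ and $2\sum_jw_j^2=1$ that have the following property. For every $1\le j\le N$ and $\eta>0$, there are an accretive $4\times4$ matrix function $A_j(t)$ on $I_j$ and a homogeneous solution, with $G=\gamma I$, whose scaled traces are within $\eta$ of*

$$\mathbf a_{j-1}=w_{j-1}\mathbf e_1,\quad\mathbf b_j=w_j\mathbf e_2,\quad\mathbf a_j=\sqrt\rho\,w_j\mathbf e_3,\quad\mathbf b_{j-1}=\sqrt\rho\,w_{j-1}\mathbf e_4.\tag{15}$$

*Here $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis of $\mathbb R^4$.*

*Proof. Step 1: multipliers.* Regard $F_j=\log\kappa_j^2$ as a function of the four independent variables $(r,s,R,S)=(r_j,s_j,R_j,S_j)$. Differentiating (8) gives

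$$\begin{aligned}\frac1{\partial_SF_j}&=\frac{(S-s)(1+RS)}{1+Rs}=E_j^+(1,S),&\quad-\frac1{\partial_rF_j}&=\frac{(R-r)(1+rs)}{1+Rs}=E_j^+(-r,1),\\ \frac1{\partial_RF_j}&=\frac{(R-r)(1+RS)}{1+rS}=-E_j^-(-R,1),&-\frac1{\partial_sF_j}&=\frac{(S-s)(1+rs)}{1+rS}=-E_j^-(1,s).\end{aligned}$$

All four quantities are positive. At the maximizer, only the non-negativity constraints can be active, and no feasible direction increases to first order every $F_j$ with $\kappa_j=\kappa_*$. By separation of convex cones, there are $\nu_j\ge0$, not all zero and vanishing unless $\rho_j=\rho$, such that for $1<j<N$,

$$\begin{aligned}\nu_j\,\partial_SF_j\;\psi_{\ell_j}'(s_{j-1})&\le\nu_{j-1}|\partial_sF_{j-1}|,&&\text{with equality if }s_{j-1}>0,\\ \nu_{j-1}\,\partial_RF_{j-1}\;\psi_{\ell_j}'(r_j)&\le\nu_j|\partial_rF_j|,&&\text{with equality if }r_j>0.\end{aligned}\tag{16}$$

For $N=2$, take any $\nu_1>0$. Define four points of the $(y,\lambda)$-plane by

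$$\begin{aligned}n_j^S&=|\nu_j\partial_SF_j|^{1/2}(1,S_j),&n_j^r&=|\nu_j\partial_rF_j|^{1/2}(-r_j,1),\\ n_j^s&=|\nu_j\partial_sF_j|^{1/2}(1,s_j),&n_j^R&=|\nu_j\partial_RF_j|^{1/2}(-R_j,1).\end{aligned}$$

The formulas above show that

$$(E_j^-,E_j^+)=(0,\nu_j)\ \text{ at }n_j^S\text{ and }n_j^r,\qquad(E_j^-,E_j^+)=(-\nu_j,0)\ \text{ at }n_j^s\text{ and }n_j^R.\tag{17}$$

*Step 2: scalar solutions.* Consider $y'=-dy+\lambda$, $\lambda'=d\lambda+y$, with piecewise constant $d(t)\ge0$, and write $\sigma=\sqrt{d^2+1}$. For $1<j<N$, we claim that there are solutions on $I_j$ whose end values are arbitrarily close to $n_{j-1}^s$ and $n_j^S$.

For $d=0$, the flow over $I_j$ maps $(1,s)$ to

$$(\cosh\ell_j+s\sinh\ell_j)\,\big(1,\psi_{\ell_j}(s)\big)=\psi_{\ell_j}'(s)^{-1/2}\big(1,\psi_{\ell_j}(s)\big).$$

By (16), it maps $\beta n_{j-1}^s$ to $n_j^S$ for some $\beta\in[0,1]$, and we may take $\beta=1$ unless $s_{j-1}=0$. If $s_{j-1}=0$, then $n_{j-1}^s$ is a multiple of $(1,0)$. In that case, we use a large constant $d$ and the solution $e^{-\sigma(t-t_{j-1})}(1,d-\sigma)$ on an initial layer, and $d=0$ afterwards. The layer has length $\sigma^{-1}\log(1/\beta)$, or $\sigma^{-1/2}$ if $\beta=0$. As $d\to\infty$, it shrinks to a point, and the values at its ends tend to $(1,0)$ and $(\beta,0)$. This proves the claim.

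The scalar system is invariant under $(t,y,\lambda)\mapsto(-t,\lambda,-y)$. The second line of (16) therefore gives solutions with end values arbitrarily close to $n_{j-1}^R$ and $n_j^r$.

On $I_1$ and $I_N$, we take $d$ constant. The conditions $y(0)=0$ and $\lambda(T)=-\gamma y(T)$ give, respectively,

$$\frac\lambda y(t_1)=\sigma\coth(\sigma\ell_1)+d,\qquad-\frac\lambda y(t_{N-1})=\frac{1+\gamma(\sigma\coth(\sigma\ell_N)-d)}{\sigma\coth(\sigma\ell_N)+d+\gamma}.$$

With $d=0$ we attain $n_1^S$ and $n_{N-1}^R$. With $d\to\infty$ we approach $n_1^r$ and $n_{N-1}^s$, since $r_1=s_{N-1}=0$.

*Step 3: rotation.* On each $I_j$, we now have two scalar solutions, with coefficients $d_1$ and $d_2$. Use them as the first two components of a solution in $\mathbb R^4$ for $A^0=\operatorname{diag}(d_1,d_2,0,0)$, the other components being zero. Put $w_j^2=2\nu_j/(1-\rho^2)$, with the $\nu_j$ scaled so that $2\sum w_j^2=1$.

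Consider the limiting values at $t_j$. By (10) and (17), each of the two components has $b^2=w_j^2/2$ and $a=\pm\sqrt\rho\,b$. If $\nu_j>0$, the two signs differ, because $n_j^S$ and $n_j^r$ are not parallel. Hence

$$\mathbf a_j\perp\mathbf b_j,\qquad\|\mathbf b_j\|=w_j,\qquad\|\mathbf a_j\|=\sqrt\rho\,w_j.$$

In the same way, $\mathbf a_{j-1}\perp\mathbf b_{j-1}$, $\|\mathbf a_{j-1}\|=w_{j-1}$ and $\|\mathbf b_{j-1}\|=\sqrt\rho\,w_{j-1}$.

The group $SO(4)$ is connected and acts transitively on orthonormal pairs. There is thus a smooth path $Q(t)\in SO(4)$ whose end values carry these vectors to (15). The pair $(Q\mathbf y,Q\boldsymbol\lambda)$ is a homogeneous solution for $A_j=QA^0Q^\top-Q'Q^\top$, which is accretive because $Q'Q^\top$ is skew-symmetric. □

We now chain these blocks so that each sweep reaches only one new layer of coordinates. This is the classical device behind lower bounds for iterative methods [11].

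*Proof of Theorem 2(b).* Let $\bar m>k$, and take a state space with orthonormal basis $\mathbf v_{j,m},\hat{\mathbf v}_{j,m}$, where $0\le j\le N$ and $1\le m\le\bar m$. Let $V_i$ be the span of the basis vectors with $m\le i$, so that $V_0=\{0\}$. For fixed $j\ge1$, the spaces

$$W_{j,0}=\operatorname{span}(\mathbf v_{j,1},\hat{\mathbf v}_{j-1,1}),\qquad W_{j,m}=\operatorname{span}(\mathbf v_{j-1,m},\hat{\mathbf v}_{j,m},\mathbf v_{j,m+1},\hat{\mathbf v}_{j-1,m+1}),\quad1\le m<\bar m,$$

are mutually orthogonal. On $I_j$, let $A(t)$ act as $A_j(t)$ on each $W_{j,m}$ with $m\ge1$, in the listed basis, and as zero on the orthogonal complement of these spaces.

Let $\boldsymbol\xi_m$ be the interface vector with scaled traces $(\mathbf a_j,\mathbf b_j)=w_j(\mathbf v_{j,m},\hat{\mathbf v}_{j,m})$. These vectors are orthonormal for $\|\cdot\|_E$. The iteration matrix $\mathcal T$ of the method in (a) has norm at most $\sqrt\rho$, so Lemma 2 gives

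$$\mathcal T\boldsymbol\xi_m=\sqrt\rho\,\boldsymbol\xi_{m+1}+O(\eta),\qquad m<\bar m.$$

To define the data, take on $I_j$ the pair $(\mathbf y,\boldsymbol\lambda)$ that is affine in $t$, has values in $W_{j,0}$, and has scaled traces

$$\mathbf a_{j-1}=\mathbf b_j=0,\qquad\mathbf a_j=w_j\mathbf v_{j,1},\qquad\mathbf b_{j-1}=w_{j-1}\hat{\mathbf v}_{j-1,1}.$$

At $t=0$ and $t=T$ we prescribe the value zero. Set $\mathbf f=\mathbf y'-\boldsymbol\lambda$, $\hat{\mathbf y}=\mathbf y-\boldsymbol\lambda'$ and $\mathbf y_0=\hat{\mathbf y}_T=0$. The iteration then reads $\mathbf x^k=\mathcal T\mathbf x^{k-1}+\boldsymbol\xi_1$. Since $\|(I-\mathcal T)^{-1}\|_E\le(1-\sqrt\rho)^{-1}$, its fixed point is

$$\mathbf x^*=\sum_{m=1}^{\bar m}\rho^{(m-1)/2}\boldsymbol\xi_m+O(\eta+\rho^{\bar m/2}),\tag{18}$$

with a constant independent of $\eta$ and $\bar m$.

We claim that after $i\le k$ sweeps, all listed vectors lie in $V_i$. Suppose this holds for some $i<k$, and put $Z=V_i+W_{j,i}\subset V_{i+1}$. This space contains $W_{j,m}$ for $m\le i$ and is orthogonal to $W_{j,m}$ for $m>i$. It is therefore invariant under $A(t)$ and $A(t)^\top$ for $t\in I_j$. It also contains all data of any local problem on $I_j$ in the next sweep. By unique solvability, the solution has no component orthogonal to $Z$, which proves the claim.

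A result of $k$ sweeps is thus orthogonal to $\boldsymbol\xi_m$ for all $m>k$. By (18), its relative error is bounded below by a quantity that tends, as $\eta\to0$ and $\bar m\to\infty$, to

$$\Big(\sum_{m>k}\rho^{m-1}\Big/\sum_{m\ge1}\rho^{m-1}\Big)^{1/2}=\rho^{k/2}.\qquad\square$$

To remove the time dependence, we use a finite-dimensional version of Howland's idea [6] of treating time as an additional space variable.

*Proof of Theorem 2(c).* Fix the problem just constructed, with $\varepsilon/2$ in place of $\varepsilon$, and extend $A$ with period $T$. The new state space consists of the real vector-valued $T$-periodic trigonometric polynomials in $\theta$ of degree at most $L$, with the $L^2$ inner product. Let $\Pi_L$ be the orthogonal projection onto it, and set

$$\mathcal A\mathbf v=\partial_\theta\mathbf v+\Pi_L\big(A(\cdot)\mathbf v\big).$$

In an orthonormal basis, $\mathcal A$ is a constant accretive matrix.

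Let $\phi$ be the Dirichlet kernel of degree $L$, normalized in $L^2$. Then $(J(t)\mathbf y)(\theta)=\phi(\theta-t)\mathbf y$ defines an isometry $J(t)$ from the old state space into the new one. Put

$$\Delta_1=J'+\mathcal AJ-JA,\qquad\Delta_2=J'-\mathcal A^\top J+JA^\top.$$

Since $J'+\partial_\theta J=0$, we have $\Delta_1(t)\mathbf y=\Pi_L[(A(\cdot)-A(t))\phi(\cdot-t)\mathbf y]$. The same formula holds for $-\Delta_2$, with $A^\top$ in place of $A$. Hence, for $i=1,2$,

$$\int_0^T\|\Delta_i\|^2dt\le\int_0^T\phi(\theta)^2\int_0^T\|A(t+\theta)-A(t)\|^2\,dt\,d\theta.$$

Now $\phi^2$ is a Fejér kernel of unit mass, and translation is continuous in $L^2$. It follows that $\varepsilon_L:=\int_0^T(\|\Delta_1\|+\|\Delta_2\|)\,dt\to0$ as $L\to\infty$.

Give the new problem the data $J\mathbf f$ and $J\hat{\mathbf y}$, zero initial and final data, and $G=\gamma I$. Differentiation shows the following.

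- If $(\mathbf y,\boldsymbol\lambda)$ solves the old equations, then $(J\mathbf y,J\boldsymbol\lambda)$ solves the new ones, with the sources mapped by $J$, up to the residuals $\Delta_1\mathbf y$ and $\Delta_2\boldsymbol\lambda$.
- If $(\mathbf Y,\boldsymbol\Lambda)$ solves the new equations, then $(J^\top\mathbf Y,J^\top\boldsymbol\Lambda)$ solves the old ones, with the sources mapped by $J^\top$, up to the residuals $\Delta_2^\top\mathbf Y$ and $\Delta_1^\top\boldsymbol\Lambda$.

By the first fact and Lemma 1 on $(0,T)$, the new exact solution is uniformly within $O(\varepsilon_L)$ of $J$ times the old one.

We claim that after $i\le k$ sweeps of a $K$-stable computation, each vector listed at $t_j$ has size $O(1)$ and lies within $O(\varepsilon_L)$ of $J(t_j)V_i$. The constants are independent of $L$ and of the computation.

Assume this for some $i<k$, and let $(\mathbf Y,\boldsymbol\Lambda)$ be a local solution on $I_j$ in the next sweep. It is $O(1)$ by (12). Let $\Pi_Z$ be the orthogonal projection onto $Z=V_i+W_{j,i}$, and put $\Pi(t)=J(t)\Pi_ZJ(t)^\top$. On $I_j$, the projection $\Pi_Z$ commutes with $A$ and $A^\top$, and it fixes $\mathbf f$ and $\hat{\mathbf y}$. By the two facts above, $(\Pi\mathbf Y,\Pi\boldsymbol\Lambda)$ solves the same differential equations as $(\mathbf Y,\boldsymbol\Lambda)$, up to residuals of size $O(\varepsilon_L)$ in $L^1$. Because the parameters are scalars, the induction hypothesis shows that the Robin data of the two pairs differ by $O(\varepsilon_L)$. By (12), the pairs themselves differ by $O(\varepsilon_L)$. As $Z\subset V_{i+1}$, the claim follows.

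The isometries $J(t_j)$ preserve $\|\cdot\|_E$, and the bound in (b) was proved for all interface vectors with entries in $V_k$. The relative error is therefore at least $(1-\varepsilon/2)\rho^{k/2}-O(\varepsilon_L)$. Taking $L$ large gives (14). □

## 3 Further Convergence Results

*Closed Formulas.* The problem (13) can be solved explicitly for two sub-intervals, and in the limit of many equal ones. We write $\ell=\min_j\ell_j$ and $\tau=\tanh\ell$.

**Theorem 3.** *Let $B=C=I$ and let $A$ be accretive.*

(i) *For $N=2$, put $X=\tanh\ell_1$ and $P=(\gamma+\tanh\ell_2)/(1+\gamma\tanh\ell_2)$. Then*
$$\rho_*=\frac{\sqrt{1+XP}-1}{\sqrt{1+XP}+1},\qquad p_1=\frac{1-\rho_*}2\,P,\qquad q_1=\frac{1-\rho_*}2\,X.$$
*In particular, $\rho_*<3-2\sqrt2$ whenever $\gamma\le1$.*

(ii) *For every partition and every terminal cost, the choice $p_j=q_j=\sqrt{1+\tau^2}-\tau$ gives, in the Euclidean norm,*
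$$\|\mathbf x^k-\mathbf x^*\|\le\rho_\infty^{k/2}\,\|\mathbf x^0-\mathbf x^*\|,\qquad\rho_\infty=\big(\sqrt{1+\tau^2}-\tau\big)^2.$$

(iii) *If all sub-intervals have length $\ell$, then $0\le\rho_\infty-\rho_*\le2\tau^{-1}(\cosh\ell)^{1-N}$.*

*Proof.* When $r=s=0$, formulas (8) and (9) reduce to

$$\kappa^2=\frac{RS}{1+RS},\qquad q=\frac{1-\rho}{2S},\qquad p=\frac{1-\rho}{2R},\qquad c^2=\frac S{1-\rho^2},\qquad\hat c^2=\frac R{1-\rho^2}.$$

Part (i) is the case $S=1/X$, $R=1/P$. For (ii), apply Theorem 1 with $r_j=s_j=0$ and $R_j=S_j=\tau$. These numbers are admissible for every $\gamma$, because $\psi_{\ell_j}\ge\tau$.

For (iii), setting all unknowns in (13) to zero shows that $\kappa_*\ge\tau/\sqrt{1+\tau^2}$. Conversely, $R_j,S_j\ge\tau$ at the maximizer, so the arithmetic-geometric mean inequality gives

$$2\sqrt{1+\tau^2}\,\kappa_*\le(R_j-r_j)+(S_j-s_j).\tag{19}$$

Put $\zeta=1-\tau^2=\cosh^{-2}\ell$ and $\omega_j=\zeta^{-\min\{j,N-j\}}$ for $1\le j<N$. We have $\psi_\ell(x)\le\tau+\zeta x$ by concavity, and also $\psi_\ell\le1/\tau=\tau+\zeta/\tau$. Since $\zeta\omega_{j-1}\le\omega_j$ and $\zeta\omega_{N-1}=1$,

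$$\sum_j\omega_j(R_j-r_j)\le\tau\sum_j\omega_j+\sum_{j=2}^{N-1}(\zeta\omega_{j-1}-\omega_j)r_j+\frac1\tau\le\tau\sum_j\omega_j+\frac1\tau.$$

By symmetry, the same bound holds for $\sum_j\omega_j(S_j-s_j)$. We sum (19) with the weights $\omega_j$ and use $\sum_j\omega_j\ge(\cosh\ell)^{N-1}$ to get

$$\sqrt{1+\tau^2}\,\kappa_*\le\tau+\tau^{-1}(\cosh\ell)^{1-N}.$$

The claim follows, because $|d\rho/d\kappa|\le2$. □

As $\ell\to\infty$, the factor $\rho_\infty$ tends to $3-2\sqrt2$, for any number of sub-intervals. As $\ell\to0$, it equals $1-2\ell+2\ell^2+O(\ell^3)$, which agrees to first order with the factor announced in [7, Theorem 4].

*Localized Control and Observation.* For general $B$ and $C$, a convergence criterion for two sub-intervals is stated in [7, Theorem 5]. The next result gives a rate for any number of sub-intervals. We do not claim that this rate is sharp.

**Theorem 4.** *Let $A$ be accretive and $\|B\|,\|C\|\le1$. Suppose that*

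$$H+BB^\top\succeq\delta I,\qquad H+C^\top C\succeq\delta I$$

*for some $0<\delta\le1$ with $\delta\|G\|\le4$. Then the method (4)–(5) with $p_j=q_j=\sqrt{1+\delta^2/4}-\delta/2$ is well defined, and*

$$\|\mathbf x^k-\mathbf x^*\|^2\le\frac{1-\kappa}{1+\kappa}\,\|\mathbf x^{k-1}-\mathbf x^*\|^2,\qquad\kappa=\frac{\delta^2\ell}{\sqrt5\,(2+3\ell)}.$$

*Proof.* For a homogeneous solution on $I_j$, put

$$\begin{aligned}e&=\|\mathbf y\|^2+\|\boldsymbol\lambda\|^2,&E&=\mathbf y^\top\boldsymbol\lambda+\tfrac\delta4(\|\boldsymbol\lambda\|^2-\|\mathbf y\|^2),\\ \Phi&=\|C\mathbf y\|^2+\|B^\top\boldsymbol\lambda\|^2,\quad&\Psi&=\mathbf y^\top H\mathbf y+\boldsymbol\lambda^\top H\boldsymbol\lambda.\end{aligned}$$

The assumptions give $\delta e\le\Phi+\Psi$ and $|\boldsymbol\lambda^\top C^\top C\mathbf y|+|\mathbf y^\top BB^\top\boldsymbol\lambda|\le\sqrt{e\Phi}$. Using $\frac\delta2\sqrt{e\Phi}\le\frac14(\delta^2e+\Phi)$, we find

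$$E'\ge\Phi+\tfrac\delta2\Psi-\tfrac\delta2\sqrt{e\Phi}\ge\tfrac\delta4(\Phi+\Psi),\qquad|e'|\le2\Psi+e+\Phi\le\tfrac3\delta(\Phi+\Psi).$$

Consequently,

$$e(t_{j-1})+e(t_j)\le\frac2\ell\int_{I_j}e+\int_{I_j}|e'|\le\frac4{\sqrt5\,\kappa}\big(E(t_j)-E(t_{j-1})\big).$$

The common parameter $p$ satisfies $1-p^2=\delta p$ and $1+p^2\le\sqrt5\,p$. The squares $\|\boldsymbol\lambda+p\mathbf y\|^2$ and $\|\mathbf y-p\boldsymbol\lambda\|^2$ therefore have difference $4pE$ and sum $(1+p^2)e$. Moreover, $E(0)\ge0$ because $\mathbf y(0)=0$, and $E(T)\le0$ because $\delta\|G\|\le4$.

Let $\mathrm{In}$ and $\mathrm{Out}$ be the sums of the squared norms of the incoming and outgoing Robin traces of $I_j$. We obtain

$$\mathrm{In}-\mathrm{Out}\ge4p\big(E(t_j)-E(t_{j-1})\big)\ge\kappa\,(\mathrm{In}+\mathrm{Out}).$$

Unique solvability and the estimate now follow as in Theorem 1. □

As an example, consider a conforming finite element discretization of an advection-diffusion equation on a bounded connected Lipschitz domain, with no-flux conditions and a divergence-free velocity tangent to the boundary. The two matrix inequalities are then Poincaré inequalities. They hold with a mesh-independent $\delta$ for any non-empty open control and observation regions, even disjoint ones.

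## 4 Numerical Values

The numbers in this section are evaluations of the formulas above, not simulations.

*Two and Three Sub-intervals.* The first experiment in [7] uses $\ell_1=1$, $\ell_2=2$ and $\alpha_2=0$. For this partition, Theorem 3(i) gives $p\approx0.4161$, $q\approx0.3287$ and $\rho_*\approx0.1368$, compared with the factor $0.1716$ obtained there. For three equal sub-intervals and $\gamma=0$, the choice $r_j=s_j=0$ in (13) gives $R_jS_j=1$. The two-interval factor $3-2\sqrt2$ of [7] is therefore also achieved on three equal sub-intervals, whatever their length.

*Many Sub-intervals.* The table lists the parameters and factors of Theorem 3(ii). They are valid for $B=C=I$, every accretive $A$, every $N$ and every terminal cost.

| $\ell$ | 0.25 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| $p=q$ | 0.7846 | 0.6395 | 0.4954 | 0.4250 | 0.4142 |
| $\rho_\infty$ | 0.6157 | 0.4090 | 0.2454 | 0.1806 | 0.1716 |

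By Theorems 2 and 3(iii), no method in the class of Section 2.2 improves on these factors uniformly in $N$ and $A(t)$. Removing the deterioration for short sub-intervals therefore requires an ingredient outside that class, such as the coarse correction suggested in [7].
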